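# A Short Proof of Stationarity for Generalized Autoregressive Moving Average Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference for a time series model usually rests on knowing that the model has a stationary version. For Generalized Autoregressive Moving Average (GARMA) models this was established by Woodard, Matteson and Henderson (2011), through a long case-by-case drift calculation, a coupling construction, and three general theorems on Markov chains.

We give a short, self-contained proof of their results: geometric ergodicity of the perturbed model, and existence and uniqueness of a stationary distribution for the original model. The drift calculation reduces to one pointwise inequality. Uniqueness follows by maximizing the difference of two stationary distributions over a set of Lipschitz functions, with no coupling and no ergodic theory. We also show that a restriction on the moving-average coefficient, which the original uniqueness proof uses but in one case does not state, cannot be dropped.

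**Keywords:** stationarity; GARMA; observation-driven model; drift condition; Lipschitz function.

## 1 Introduction

Averages over one observed time series are informative when the law of the series does not change with time, so strict stationarity is among the first properties one asks of a model. For observation-driven models of counts it can be hard to verify. From a fixed initial value the conditional mean can reach only countably many points, and different initial values can give disjoint sets of points. The theory of irreducible Markov chains then does not apply.

The GARMA models of Benjamin et al. (2003), which combine an ARMA recursion with a link function, are a leading example. Woodard, Matteson and Henderson (2011), henceforth WMH, proved their stationarity in three parts. A Gaussian perturbation of the model is geometrically ergodic (their Theorem 5), the original model has a stationary distribution (Theorem 14), and under a Lipschitz condition that distribution is unique (Theorem 15). Their drift estimate occupies six appendix sections. They then appeal to theorems of Meyn and Tweedie (1993), Tweedie (1988), and Hairer and Mattingly (2006). The last of these requires the asymptotic strong Feller property, which they verify by coupling two chains for all time.

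We prove all three parts without these theorems, by means of two simplifications. First, the drift estimate comes from comparing two chords of the link function. Second, uniqueness comes from an extremal argument. Take the bounded Lipschitz function that best separates two stationary distributions. Averaging it along the chain keeps it optimal, while making it strictly positive and strictly reducing its Lipschitz bound. Any small bump can then be subtracted from it, and optimality forces one distribution to dominate the other.

Our hypotheses are those of WMH, with one clarification. Their uniqueness proof sums the series $\sum_n|\theta|^n$, where $\theta$ is the moving-average coefficient, but their statement omits $|\theta|<1$ when the mean ranges over all of $\mathbb R$. We state this condition, and Example 9 shows that the theorem is false without it.

Later work has mainly enlarged the class of models. Douc et al. (2013) extend the asymptotic strong Feller argument to a weaker Lipschitz condition, and Armillotta et al. (2022) treat a wider family of first-order models by Feller methods. Doukhan and Neumann (2019) and Doukhan et al. (2023) use repeated coupling attempts and return-time estimates. They obtain rates, but assume a drift condition and that any two conditional distributions overlap. Closest to our approach is that of Wang et al. (2014), who prove equicontinuity for a threshold Poisson model and then invoke the theory of e-chains (Meyn and Tweedie, 1993). Our Lemma 3 is a criterion of the same kind, whose short proof replaces that theory.

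Several ingredients are borrowed. The Lyapunov function $|x|$, the roles of the two coefficients in the drift, the weak Feller check, and the reachable point are all in WMH. Lemma 1 uses the weighted-norm proof of Harris' theorem by Hairer and Mattingly (2011), and Lemma 2 is the averaging argument of Krylov and Bogolyubov (1937). Inequality (10) is of a type going back to Doeblin and Fortet (1937). Extremal Lipschitz functions have been used before to study Markov operators, notably by Gacki (2005). The contributions here are the short drift argument, the bump argument for Lemma 3, and the counterexample.

Section 2 states three criteria for chains on the real line. Section 3 applies the first to the perturbed GARMA model, and Section 4 applies the other two to the original model. The Appendix contains the remaining proofs, including those of the criteria.

## 2 Stationarity Criteria for Observation-Driven Models

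Let $T$ be a Markov kernel on $\mathbb R$. We write $Tf(x)=\int f(y)\,T(x,dy)$, and for a measure $p$ we write $p(f)=\int f\,dp$ and $pT=\int p(dx)\,T(x,\cdot)$. A probability measure $\pi$ is *stationary* if $\pi T=\pi$. Total variation distance is $\|p-q\|_{TV}=\sup_E|p(E)-q(E)|$. The drift condition we use is that, for some $\lambda\in(0,1)$ and $C>0$,

$$\int |y|\,T(x,dy)\le\lambda|x|+C\qquad\text{for all }x\in\mathbb R. \tag{1}$$

### 2.1 The Perturbed Process

For $\sigma>0$, let $T_\sigma$ be the kernel that takes one step of $T$ and then adds independent $N(0,\sigma^2)$ noise.

**Lemma 1.** *If $T$ satisfies (1), then $T_\sigma$ has a unique stationary distribution $\pi$, and there are $D<\infty$ and $\alpha\in(0,1)$ such that*

$$\|T_\sigma^n(x,\cdot)-\pi\|_{TV}\le D(1+|x|)\,\alpha^n\qquad\text{for all }x\text{ and }n. \tag{2}$$

### 2.2 The Original Process

Without noise we treat existence and uniqueness separately. Recall that $T$ is *weak Feller* if $Tf$ is continuous whenever $f$ is bounded and continuous.

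**Lemma 2.** *If $T$ is weak Feller and satisfies (1), then it has a stationary distribution.*

Let $K_L$ be the set of functions $f:\mathbb R\to[0,1]$ with Lipschitz constant at most $L$.

**Lemma 3.** *Suppose there are $L\ge1$ and $z\in\mathbb R$ such that:*

*(a) $Tf\in K_{L-1}$ for every $f\in K_L$;*

*(b) if $f\in K_L$ and $f(z)>0$, then for each $x$ there is an $n\ge1$ with $T^nf(x)>0$.*

*Then $T$ has at most one stationary distribution.*

These lemmas are proved in Appendices A.1–A.3.

## 3 Generalized Autoregressive Moving Average Models

Let $\psi(\mu)$ be a distribution on $\mathbb R$ depending measurably on a parameter $\mu$ in an open interval $I$. Let the link $g:I\to\mathbb R$ be an increasing bijection, so that $g$ and $g^{-1}$ are continuous. Observations are mapped into $I$ by $y\mapsto y^*$, as follows.

**Case 1:** $I=\mathbb R$ and $y^*=y$.

**Case 2:** $I=(0,\infty)$ and $y^*=\max\{y,c\}$, where $c>0$.

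**Case 3:** $I=(0,a)$ and $y^*=\min\{\max\{y,c\},a-c\}$, where $0<c<a/2$.

Other intervals reduce to these by translation and reflection. In the GARMA model, $Y_n$ has distribution $\psi(\mu_n)$ given $\mu_n$ and the past, and

$$g(\mu_{n+1})=\gamma+\rho\,[g(Y_n^*)-\gamma]+\theta\,[g(Y_n^*)-g(\mu_n)]+\sigma Z_n. \tag{3}$$

Here $Z_n$ is standard normal and independent of $(\mu_j,Y_j)_{j\le n}$. The *original* model has $\sigma=0$ and the *perturbed* model has $\sigma>0$. The standing conditions are these.

**(C1)** There are $\delta>0$, $r\in[0,1+\delta)$ and $d_1,d_2\ge0$ such that $E|Y-\mu|^{2+\delta}\le d_1|\mu|^r+d_2$ whenever $Y\sim\psi(\mu)$.

**(C2)** In Case 1, $g$ is concave on $(0,\infty)$ and convex on $(-\infty,0)$, and $|\rho|<1$. In Case 2, $g$ is concave and $|\rho|,|\theta|<1$. In Case 3, $|\theta|<1$.

WMH also assume that $\psi(\mu)$ has mean $\mu$, which we do not need.

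**Theorem 4** (WMH, Theorem 5). *Assume (C1) and (C2), and let $\sigma>0$. Then $\{\mu_n\}$ is a geometrically ergodic Markov chain. When $\mu_0$ has the stationary distribution, $\{Y_n\}$ is strictly stationary and ergodic.*

### 3.1 Proof of Theorem 4

Since $g$ is a homeomorphism, we may work with $X_n=g(\mu_n)$. Put $W=g(Y_0^*)$, $\kappa=(1-\rho)\gamma$ and $\beta=\rho+\theta$, and let $E_x$ denote expectation given $X_0=x$. One step of the original model takes $x$ to

$$S=\kappa+\beta W-\theta x=\kappa+\beta(W-x)+\rho x. \tag{4}$$

From now on $T(x,\cdot)$ is the law of $S$, so the perturbed chain has kernel $T_\sigma$.

**Proposition 5.** *Under (C1) and (C2), $T$ satisfies (1).*

The proof is in Appendix A.4. Near a finite endpoint of $I$, the mean of $|W|$ is bounded and the first form in (4) gives the rate $|\theta|$. Near an infinite endpoint, $W-x$ is negligible relative to $x$ and the second form gives the rate $|\rho|$.

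Lemma 1 now gives the geometric ergodicity (2). The same bound holds for the law of $(X_n,Y_n)$, since $Y_n$ is drawn from $X_n$ by a fixed kernel.

If $X_0\sim\pi$, then $\{(X_n,Y_n)\}$ is a Markov chain with constant marginal law, hence strictly stationary. Let $G$ be a bounded measurable function of its path, let $G_n$ be the same function of the path from time $n$ onward, and put $u(x)=E_xG$. For any bounded measurable function $H$ of the path before time $j$, the Markov property and (2) give

$$E[HG_n]=E\big[H\,T_\sigma^{\,n-j}u(X_j)\big]\longrightarrow E[H]\,\pi(u)=E[H]\,E[G].$$

So the process is mixing, and in particular ergodic. $\square$

## 4 Stationarity of the Original Model

In this section $\sigma=0$.

**Theorem 6** (WMH, Theorem 14). *Assume (C1) and (C2), and that $\mu\mapsto\psi(\mu)$ is weakly continuous. Then $\{\mu_n\}$ has a stationary distribution. When $\mu_0$ has that distribution, $\{Y_n\}$ is strictly stationary.*

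*Proof.* The law of $(x,Y_0)$ given $X_0=x$ is weakly continuous in $x$, and $S$ is a continuous function of this pair. So $T$ is weak Feller, and Proposition 5 and Lemma 2 give a stationary distribution. Started from it, the chain $\{(X_n,Y_n)\}$ has constant marginal law and is strictly stationary. $\square$

Let $Q_x$ be the law of $W$ given $X_0=x$. The Lipschitz condition of WMH is that, for some $B<\infty$,

$$\|Q_x-Q_{x'}\|_{TV}\le B|x-x'|\qquad\text{for all }x,x'. \tag{5}$$

**Theorem 7** (WMH, Theorem 15). *Assume the conditions of Theorem 6, with $|\theta|<1$ also in Case 1. Suppose that (5) holds and that some point $y_0$ lies in the support of every $\psi(\mu)$. Then $\{\mu_n\}$ has exactly one stationary distribution.*

The proof, in Appendix A.5, checks the two conditions of Lemma 3. The standard examples follow at once.

**Corollary 8.** *Let $\psi(\mu)$ be Poisson (Case 2) or binomial with $a$ trials (Case 3), with mean $\mu$, and assume (C2). Then Theorems 4 and 6 apply. If $g^{-1}$ is Lipschitz, so does Theorem 7.*

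*Proof.* The Poisson fourth central moment is $3\mu^2+\mu$, so (C1) holds with $\delta=r=2$. For the binomial it holds with $r=0$. Both families put positive mass at $0$. Both satisfy $\|\psi(\mu)-\psi(\mu')\|_{TV}\le|\mu-\mu'|$, as one sees by adding an independent Poisson variable or by comparing the trials one at a time. This gives weak continuity. It also gives (5) when $g^{-1}$ is Lipschitz, since applying $y\mapsto g(y^*)$ cannot increase total variation distance. $\square$

**Example 9.** The condition $|\theta|<1$ cannot be omitted from Case 1 of Theorem 7. Take $g(\mu)=\mu$, $\gamma=\rho=0$ and $\theta=1$. Let $\psi(\mu)$ be the law of $Y=\lfloor\mu+N+U\rfloor$, where $N$ is standard normal and $U$ is an independent uniform variable on $(0,1)$.

Then $EY=\mu$, $|Y-\mu|\le|N|+1$ and $\Pr(Y=0)>0$. Also

$$\|\psi(\mu)-\psi(\mu')\|_{TV}\le\|N(\mu,1)-N(\mu',1)\|_{TV}\le|\mu-\mu'|,$$

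so every other hypothesis holds. But $X_{n+1}=Y_n-X_n$, so the chain never leaves either of the disjoint closed sets $\mathbb Z$ and $\mathbb Z+\frac12$. The construction in Appendix A.2, started at $0$ and at $\frac12$, gives a stationary distribution on each.

## A Appendix: Proofs

### A.1 Proof of Lemma 1

Replace $C$ by $C+\sigma$, so that (1) holds for both $T$ and $T_\sigma$. Write $m(p)=\int|x|\,p(dx)$ and $M=8C/(1-\lambda)$. If a probability measure $p$ has $m(p)\le M$, then $m(pT)\le M$, so $pT$ gives mass at least $\frac12$ to $[-2M,2M]$. Hence $pT_\sigma$ has a density bounded below by $v(y)=\frac12\phi_\sigma(|y|+2M)$, where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. Define

$$\epsilon=\int v(y)\,dy>0,\qquad A=2C/\epsilon,\qquad \|\nu\|=\int(A+|x|)\,|\nu|(dx).$$

Let $p,q$ be mutually singular probability measures with $s=m(p)+m(q)<\infty$, so that $\|p-q\|=2A+s$. By (1),

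$$\|pT_\sigma\|+\|qT_\sigma\|\le2A+2C+\lambda s.$$

If $s\le M$, the common part $v$ cancels in $pT_\sigma-qT_\sigma$, which saves at least $2A\epsilon=4C$. If $s>M$, then $4C\le(1-\lambda)s/2$. In either case

$$\|pT_\sigma-qT_\sigma\|\le2A-2C+\tfrac{1+\lambda}{2}\,s\le\alpha\|p-q\|,\qquad\alpha=\max\{1-\tfrac\epsilon2,\tfrac{1+\lambda}2\}<1.$$

By the Jordan decomposition, any difference of probability measures with finite first moments is a multiple of such a $p-q$. So $T_\sigma$ is a contraction on the complete metric space of these probability measures. Its fixed point $\pi$ satisfies $\|T_\sigma^n(x,\cdot)-\pi\|\le\alpha^n(2A+|x|+m(\pi))$, which gives (2). Any stationary $\pi'$ equals $\pi$, because $\pi'(E)=\int T_\sigma^n(x,E)\,\pi'(dx)\to\pi(E)$ by bounded convergence. $\square$

### A.2 Proof of Lemma 2

Fix $x$ and let $p_n=\frac1n\sum_{j=0}^{n-1}T^j(x,\cdot)$. By (1), these measures have first absolute moments at most $|x|+C/(1-\lambda)$. They are therefore tight, and a subsequence converges weakly to a probability measure $\pi$. For bounded continuous $f$,

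$$p_n(Tf)-p_n(f)=\frac{T^nf(x)-f(x)}{n}\to0.$$

Since $Tf$ is also bounded and continuous, $\pi(Tf)=\pi(f)$. $\square$

### A.3 Proof of Lemma 3

Let $\pi$ and $\pi'$ be stationary, and put $\nu=\pi-\pi'$. By the Arzelà–Ascoli theorem, every sequence in $K_L$ has a subsequence converging pointwise to a member of $K_L$. By bounded convergence, some $f$ therefore maximizes $\nu(f)$ over $K_L$. Since $\nu(1)=0$, the function $1-f$ maximizes $-\nu$. Exchanging $\pi$ and $\pi'$ if necessary, we may thus assume $f(z)>0$. Set

$$h=\sum_{n\ge1}2^{-n}\,T^nf.$$

Stationarity gives $\nu(h)=\nu(f)$, so $h$ is also a maximizer. By (a), $h\in K_{L-1}$, and by (b), $h>0$ everywhere.

Let $\varphi\ge0$ be Lipschitz with compact support. On that support $h$ has a positive minimum, so $h-\epsilon\varphi\in K_L$ for small $\epsilon>0$. Maximality of $h$ now gives $\nu(\varphi)\ge0$.

The indicator of any compact set is a decreasing limit of such functions $\varphi$. So $\pi\ge\pi'$ on compact sets, and hence on all Borel sets. Both measures have mass one, so $\pi=\pi'$. $\square$

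### A.4 Proof of Proposition 5

Write $\mu=g^{-1}(x)$. A concave function lies below a supporting line and a convex function lies above one. Since $g$ is increasing, and $g(y^*)$ is bounded in Case 3, there is in every case a constant $k$ with $|g(y^*)|\le k(1+|y|)$ for all $y$. By (C1) and Jensen's inequality,

$$E_x|Y_0-\mu|\le(d_1|\mu|^r+d_2)^{1/(2+\delta)}. \tag{6}$$

Thus $E_x|W|$ is bounded whenever $\mu$ is, and the first form in (4) gives

$$E_x|S|\le|\theta||x|+O(1)\qquad\text{on any set where }\mu\text{ is bounded}. \tag{7}$$

This covers compact sets of $x$, the limit $x\to-\infty$ in Case 2, and all of Case 3.

Now let $x\to+\infty$ in Case 1 or 2, so that $\mu\to\infty$. Put $b=0$ in Case 1 and $b=c$ in Case 2. We claim that for $\mu\ge b+1$ and every real $y$,

$$|g(y^*)-g(\mu)|\le\frac{g(\mu)-g(b)}{\mu-b}\,|y-\mu|+2k\,\frac{|y-\mu|^{2+\delta}}{\mu^{1+\delta}}. \tag{8}$$

If $y\ge b$, the first term suffices: by concavity, the chord of $g$ between $y$ and $\mu$ is no steeper than the chord between $b$ and $\mu$. If $y<b$, the first term is at least $g(\mu)-g(b)$, and it remains to bound $g(b)-g(y^*)$. This is zero in Case 2. In Case 1 it is at most $2k(1+|y|)\le2k|y-\mu|$, which is at most the second term because $|y-\mu|\ge\mu$. This proves (8).

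Put $y=Y_0$ in (8) and take expectations. The first term is $o(x)$ by (6). The second tends to $0$ by (C1), since $r<1+\delta$. So $E_x|W-x|=o(|x|)$. The limit $x\to-\infty$ in Case 1 is the same statement for $-Y_0$ and the link $y\mapsto-g(-y)$, which satisfy the same conditions. The second form in (4) now gives

$$E_x|S|\le(|\rho|+o(1))\,|x|\qquad\text{as }|\mu|\to\infty. \tag{9}$$

At each end of the real line either (7) or (9) applies, and (C2) says that the corresponding coefficient is less than one. Hence $\limsup_{|x|\to\infty}E_x|S|/|x|<1$. Since $E_x|S|$ is bounded on compact sets, (1) follows. $\square$

### A.5 Proof of Theorem 7

Existence is Theorem 6. For uniqueness we apply Lemma 3 with $L=(B+1)/(1-|\theta|)$. By (4),

$$Tf(x)=\int f(\kappa+\beta w-\theta x)\,Q_x(dw).$$

Let $f\in K_L$. Changing $x$ to $x'$ first in the integrand and then in the measure, and using (5), gives

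$$|Tf(x)-Tf(x')|\le(|\theta|L+B)\,|x-x'|=(L-1)\,|x-x'|. \tag{10}$$

This is condition (a).

Since $y\mapsto g(y^*)$ is continuous, $w_0=g(y_0^*)$ lies in the support of every $Q_x$. Let $z$ be the fixed point of the contraction $F(x)=\kappa+\beta w_0-\theta x$. If $f\in K_L$ and $f(F(x))>0$, the integrand above is positive near $w_0$, so $Tf(x)>0$. Applying this to $f,Tf,\dots,T^{n-1}f$ in turn shows that

$$f(F^n(x))>0\quad\Longrightarrow\quad T^nf(x)>0.$$

If $f(z)>0$, the left side holds for large $n$, because $F^n(x)\to z$. This is condition (b). $\square$
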